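# Short Proofs for Learning Quantum States Without the IID Assumption

Claude

*Autonomous unpublished manuscript*

## Abstract

Fawzi, Kueng, Markham and Oufkir showed that an algorithm which learns a robust property of a $d$-dimensional state from $k$ i.i.d. copies can be lifted to arbitrary inputs. In their model, $N$ systems are randomly permuted and one is left unmeasured. The prediction is tested against the state of that system conditioned on the learner's output, which may include calibration data. We give short proofs of both of their lifting theorems, with better bounds and without passing through a de Finetti theorem. An algorithm with single-copy measurements is simply repeated a random number of times. This raises its error probability by at most $\sqrt{k^2\log(d)/N}+4k\log(d)/(N\varepsilon^2)$ when the precision is relaxed from $\varepsilon$ to $2\varepsilon$, even if the measurements are adaptive. A general algorithm is run on fresh copies of an estimate obtained by one collective measurement. This raises its error probability by at most $4d^2/(N\varepsilon^2)$, whatever the value of $k$.

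## 1 Introduction

Guarantees for tomography, classical shadows and state verification usually assume that the source emits independent and identically distributed (i.i.d.) copies. A source that drifts, has memory or is controlled by an adversary need not do so. Fawzi, Kueng, Markham and Oufkir [1] formulated learning for such sources and proved two lifting theorems. The first covers every algorithm, at a cost polynomial in the dimension. The second covers non-adaptive single-copy algorithms, at a cost logarithmic in the dimension.

Both proofs in [1] first measure some systems in order to make others nearly i.i.d. The first theorem uses a trace-norm de Finetti theorem, which rests on low-distortion measurements. The second uses a new de Finetti theorem for random measurement settings, followed by a coupon-collector argument to recover the settings that the algorithm needs. In both cases one must then control how the prediction itself changes the test state.

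We choose different lifted algorithms, for which these stages are unnecessary. For single-copy algorithms, we condition on earlier runs of the algorithm itself. One decreasing sequence, the average entropy of the test system, then controls every error term (Theorem 2.2). For general algorithms, the learner prepares its own exactly i.i.d. input, and the error is governed by a ratio of two binomial coefficients (Theorem 2.1). Each proof consists of one lemma and a union bound, and relies only on the textbook facts listed in Section 4.1.

## 2 Results

We recall the model, state the two theorems, and check that they imply those of [1]. The proofs are in Section 4. Logarithms are natural.

### 2.1 Evaluating a learner

We use the definitions of [1]. A learning task is a family of sets $\mathrm{SUCCESS}_\varepsilon$ of pairs $(p,\sigma)$. Membership means that the prediction $p$ is correct for the state $\sigma$ at precision $\varepsilon$. As in [1], every task is assumed to be *robust*:

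$$(p,\sigma)\in\mathrm{SUCCESS}_\varepsilon\ \text{ and }\ \|\sigma-\xi\|_1\le\varepsilon'\quad\Longrightarrow\quad(p,\xi)\in\mathrm{SUCCESS}_{\varepsilon+\varepsilon'}.\tag{1}$$

The input is a state $\rho$ on systems $A_1,\dots,A_N$, each of dimension $d$. The model applies a uniformly random permutation that is hidden from the learner, so we take $\rho$ to be permutation invariant throughout.

A learner $\mathcal B$ acts on $A_1\cdots A_{N-1}$ and outputs a prediction $p$ and classical calibration data $c$. Let $\rho^{A_N}_{c,p}$ be the state of $A_N$ conditioned on this output. The error probability is

$$\delta_{\mathcal B}(N,\rho,\varepsilon)=\mathbb P\big[(p,\rho^{A_N}_{c,p})\notin\mathrm{SUCCESS}_\varepsilon\big].$$

For an algorithm $\mathcal A$ that consumes $k$ copies, we write its worst-case i.i.d. error probability as

$$\delta^{\rm iid}_{\mathcal A}(\varepsilon)=\sup_\sigma\ \mathbb P_{p\sim\mathcal A(\sigma^{\otimes k})}\big[(p,\sigma)\notin\mathrm{SUCCESS}_\varepsilon\big].$$

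We call $\mathcal A$ a *single-copy algorithm* if it measures its systems one after another, once each, and computes $p$ from the outcomes. Each measurement may depend on the earlier outcomes. The non-adaptive incoherent algorithms of [1] are a special case.

### 2.2 Lifting an algorithm designed for i.i.d. inputs

In both theorems, the learner $\mathcal B$ does not depend on $\rho$.

**Theorem 2.1** (General algorithms). *Let $\varepsilon>0$, $k\ge1$ and $N\ge2$. Let $\mathcal A$ be any $k$-copy algorithm for a robust task. There is a learner $\mathcal B$ such that, for every input $\rho$,*

$$\delta_{\mathcal B}(N,\rho,2\varepsilon)\le\delta^{\rm iid}_{\mathcal A}(\varepsilon)+\frac{4(d^2-1)}{N\varepsilon^2}.$$

The learner (Algorithm 2) obtains an estimate $\hat\sigma$ of the test state and runs $\mathcal A$ on $\hat\sigma^{\otimes k}$.

**Theorem 2.2** (Single-copy algorithms). *Let $\varepsilon>0$ and $1\le k<N$. Let $\mathcal A$ be a single-copy algorithm on $k$ copies, possibly adaptive, for a robust task. There is a learner $\mathcal B$ such that, for every input $\rho$,*

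$$\delta_{\mathcal B}(N,\rho,2\varepsilon)\le\delta^{\rm iid}_{\mathcal A}(\varepsilon)+\sqrt{\frac{k^2\log d}{N}}+\frac{4k\log d}{N\varepsilon^2}.$$

The learner (Algorithm 1) runs $\mathcal A$ a random number of times and returns the last prediction. The test system has at most $\log d$ entropy to lose, so a typical run hardly changes its conditional state. By symmetry, that state is also the state of the next system to be measured. A typical run therefore sees an almost constant source.

**Recovering the theorems of [1].** For $1\le k<N/2$, Theorems 2.1 and 2.3 of [1] assert the existence of learners whose additional errors are, respectively,

$$\mathcal O\left(\sqrt{\frac{k^3d^2\log d}{N\varepsilon^2}}\right)\qquad\text{and}\qquad\mathcal O\left(\sqrt{\frac{k^2\log^2(N)\log d}{N\varepsilon^2}}\right).$$

The first bound follows from our Theorem 2.1, because $\min(1,x)\le\sqrt x$ and $d^2-1\le2d^2\log d$.

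For the second, put $\eta=\sqrt{k^2\log(d)/(N\varepsilon^2)}$. If $\varepsilon\le2$, Theorem 2.2 gives an additional error of at most $\min(1,2\eta+4\eta^2)\le4\eta$. If $\varepsilon>2$, any two states are within distance $\varepsilon$. By (1), running $\mathcal A$ on copies of a fixed state then incurs no additional error. So the second bound holds, even without the factor $\log^2(N)$.

The de Finetti theorem [1, Theorem 2.2] is not used in our proofs, but it follows in a few lines from the lemma behind Theorem 2.2.

**Proposition 2.3** (Randomized local de Finetti theorem of [1]). *Let $\rho$ be permutation invariant and $1\le k<N/2$. Let $\{\Lambda_r\}$ be measurement channels, let $r_1,\dots,r_N$ be i.i.d. labels, and let $l$ be independent and uniform on $\{k+1,\dots,k+\lfloor N/2\rfloor\}$. Let $w$ be the outcome of $\Lambda_{r_{k+1}}\otimes\cdots\otimes\Lambda_{r_l}$ on $A_{k+1}\cdots A_l$. Then*

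$$\mathbb E_{r,l,w}\Big\|(\mathrm{id}\otimes\Lambda_{r_2}\otimes\cdots\otimes\Lambda_{r_k})\big(\rho_w^{A_1\cdots A_k}-(\rho_w^{A_1})^{\otimes k}\big)\Big\|_1\le\sqrt{\frac{4k^2\log d}{N}}.$$

### 2.3 Application: classical shadows

Let $O_1,\dots,O_M$ be observables on a system of qubits with $\|O_i\|_\infty\le1$, so that estimating their expectations is a robust task. Put $B=\max(1,\max_i\operatorname{Tr}O_i^2)$ and let $\varepsilon\le1$. Random global Clifford measurements solve the i.i.d. problem with small constant error probability from $k=\mathcal O(B\log(2M)/\varepsilon^2)$ copies [2]. By Theorem 2.2, precision $\varepsilon$ and success probability $2/3$ are achievable on arbitrary inputs with

$$N=\mathcal O\big(B^2\log^2(2M)\log(d)/\varepsilon^4\big).$$

The dependence on precision in [1, Proposition 2.4] is $\varepsilon^{-6}$.

## 3 Discussion

### 3.1 Related work

**Entropy arguments.** Conditioning on a random number of measured systems, with a total information budget of $\log d$, is the method of Brandão and Harrow [3], on which [1] also builds. Classical versions appear in [4, 5] and a trace-norm version in [6].

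The closest precedent for our Lemma 4.1 is the work of Li and Smith [7]. They group systems into blocks and apply the chain rule along an adaptive transcript, and Lemma 4.1(b) is a form of their computation. They need an approximation that works for all adaptive measurements at once. Their conditioning measurement is therefore optimized for $\rho$, which a learner does not know.

Our observation is that only one measurement procedure matters, namely $\mathcal A$. Its own earlier runs can serve as the conditioning, and the same entropy drop also bounds the disturbance of the test state. This covers adaptive single-copy algorithms as well, a case left unresolved in the peer review file of [1] (reply to Reviewer 3, Comment 2.3).

**Tomography by purification.** The first step of Lemma 4.2 uses Hayashi's covariant measurement [8], together with the symmetric purification and dimension-ratio calculation of Christandl, König, Mitchison and Renner [9] (see also [10]). Christandl and Renner [11] used symmetric purifications to obtain confidence regions for tomography.

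The idea that the purifying systems are dispensable comes from the random purification channel of Tang, Wright and Zhandry [12]. Pelecanos, Spilecki, Tang and Wright [13] combined that channel with Hayashi's measurement for i.i.d. tomography, and we use their estimator. Simpler constructions of the channel, valid for permutation-invariant states, are given in [14, 15]. We need only the resulting measurement, which we construct directly. What we add is its use on the conditional test state, followed by simulation of $\mathcal A$.

**Other non-i.i.d. models.** Zambrano [16, 17] learns the time-averaged state of a history-dependent source. Hiroka, Hsieh and Shirakawa [18] predict the next system of a source that has a short description. These targets differ from the one considered here. We know of no earlier proof of the two lifting theorems besides that of [1].

### 3.2 Limitations and future directions

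Our learners differ from those of [1], and we make no new claim about theirs. In particular, Algorithm 2 measures $N-1$ systems collectively, whereas the general learner of [1] uses only single-copy measurements outside its call to $\mathcal A$. Algorithm 1 uses only the measurements of $\mathcal A$. Both of our learners output calibration data, as in the main theorems of [1], and we do not treat the calibration-free variant in the appendix of that paper. We also leave open their question of whether general algorithms can be lifted with an overhead polylogarithmic in $d$.

## 4 Methods

Section 4.1 lists the standard facts we use. Section 4.2 proves Theorem 2.2, and Section 4.3 proves Proposition 2.3. Section 4.4 proves Theorem 2.1 and is independent of the two sections before it.

### 4.1 Notation and preliminaries

Any random seed of a single-copy algorithm is counted as part of its first outcome. Its measurement choices and its prediction are then functions of the outcomes. Outcomes may be continuous, in which case sums are read as integrals and all sets and maps are assumed measurable.

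**Entropy.** Write $S(\sigma)=-\operatorname{Tr}\sigma\log\sigma\in[0,\log d]$ and $D(\sigma\|\xi)=\operatorname{Tr}\sigma(\log\sigma-\log\xi)$. We use the chain rule for the relative entropy of probability distributions, and two inequalities [19, Chapter 5].

- **(F1)** Pinsker's inequality: $\|\sigma-\xi\|_1^2\le2D(\sigma\|\xi)$. For distributions $P,Q$ and an event $E$, it gives $P(E)\le Q(E)+\sqrt{D(P\|Q)/2}$.
- **(F2)** For every measurement channel $\Lambda$, we have $D(\Lambda(\sigma)\|\Lambda(\xi))\le D(\sigma\|\xi)$.

**The symmetric subspace.** Let $R\cong A\cong\mathbb C^d$. Identify a matrix $X$ with the vector $|X\rangle=\sum_{a,b}X_{ab}|a\rangle|b\rangle\in A\otimes R$. Then

$$\langle X|Y\rangle=\operatorname{Tr}X^\dagger Y,\qquad\operatorname{Tr}_R|X\rangle\langle X|=XX^\dagger,\qquad(M\otimes\mathbb I)|X\rangle=|MX\rangle.$$

Use the same identification for $A^{\otimes n}\otimes R^{\otimes n}$. Permuting the pairs $A_iR_i$ conjugates $X$ by the permutation. Thus the symmetric subspace $\mathrm{Sym}_n\subseteq(A\otimes R)^{\otimes n}$ consists of the matrices on $A^{\otimes n}$ that commute with all permutations. We use two facts about it [19, Chapter 7].

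- **(F3)** The projector onto $\mathrm{Sym}_n$ is $\kappa_n\int|G\rangle\langle G|^{\otimes n}\,dG$. Here $\kappa_n=\binom{n+d^2-1}{n}$, and $dG$ is the uniform probability measure on unit vectors of $A\otimes R$.
- **(F4)** $\mathrm{Sym}_n$ is spanned by the matrices $V^{\otimes n}$ with $V$ unitary.

Fact (F4) follows from (F3), since a polynomial in the entries of $G$ that vanishes on all unitaries vanishes identically.

### 4.2 Single-copy algorithms in the non-i.i.d. setting

Suppose that $A_1,\dots,A_n$, with $n<N$, are measured in turn, with outcomes $x_1,\dots,x_n$. The measurement $\Lambda_{t+1}$ on $A_{t+1}$ may depend on $x_{\le t}=(x_1,\dots,x_t)$. Define

$$\sigma_t=\text{the state of }A_N\text{ conditioned on }x_{\le t},\qquad h_t=\mathbb E\,S(\sigma_t).$$

Let $P_t$ be the law of $x_{\le t}$. For $s\le t$, let $Q_{s,t}$ be its law when the source is *frozen at time $s$*: the first $s$ outcomes are drawn from $P_s$, and the next $t-s$ measurements are performed on fresh copies of $\sigma_s$. Expectations always refer to the real experiment.

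**Lemma 4.1.** *Let $\rho$ be permutation invariant and $0\le s\le t\le n$. Then:*

*(a) $\mathbb E\,D(\sigma_t\|\sigma_s)=h_s-h_t$. In particular, $\log d\ge h_0\ge h_1\ge\dots\ge h_n\ge0$.*

*(b) $D(P_t\|Q_{s,t})\le(t-s)(h_s-h_t)$.*

*Proof.* (a) Measuring other systems and averaging over the outcomes leaves the state of $A_N$ unchanged, so $\mathbb E[\sigma_t\mid x_{\le s}]=\sigma_s$. Hence $-\mathbb E\operatorname{Tr}\sigma_t\log\sigma_s=h_s$, which gives the identity. Monotonicity follows from $D\ge0$.

(b) Swapping $A_{u+1}$ with $A_N$ preserves $\rho$ and commutes with the first $u$ measurements. So the state of $A_{u+1}$ conditioned on $x_{\le u}$ is also $\sigma_u$. For $s\le u<t$, the conditional law of $x_{u+1}$ is therefore $\Lambda_{u+1}(\sigma_u)$ under $P_t$, and it is $\Lambda_{u+1}(\sigma_s)$ under $Q_{s,t}$. The chain rule, (F2) and part (a) give

$$D(P_t\|Q_{s,t})=\sum_{u=s}^{t-1}\mathbb E\,D\big(\Lambda_{u+1}(\sigma_u)\,\big\|\,\Lambda_{u+1}(\sigma_s)\big)\le\sum_{u=s}^{t-1}(h_s-h_u)\le(t-s)(h_s-h_t).\qquad\square$$

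> **Algorithm 1** (Repeat and stop at random).
> 1. Put $m=\lfloor(N-1)/k\rfloor$ and choose $j$ uniformly from $\{1,\dots,m\}$.
> 2. Run $\mathcal A$ afresh on each of the first $j$ blocks of $k$ systems.
> 3. Output the prediction $p$ of the last run, with calibration $c=(j,x_{\le jk})$.

*Proof of Theorem 2.2.* Apply Lemma 4.1 to the experiment that runs $\mathcal A$ on all $m$ blocks. The entropy drops $\Delta_j=h_{(j-1)k}-h_{jk}$ are nonnegative and sum to at most $\log d$. Since $2mk\ge(m+1)k\ge N$,

$$\mathbb E_j\,\Delta_j\le\frac{\log d}{m}\le\frac{2k\log d}{N}.\tag{2}$$

Fix $j$, and put $s=(j-1)k$ and $t=jk$. The test state $\rho^{A_N}_{c,p}$ is exactly $\sigma_t$. By (1), failure at precision $2\varepsilon$ requires one of the events

$$E=\{(p,\sigma_s)\notin\mathrm{SUCCESS}_\varepsilon\},\qquad F=\{\|\sigma_t-\sigma_s\|_1>\varepsilon\}.$$

Under $Q_{s,t}$ and conditioned on $x_{\le s}$, the last run has input $\sigma_s^{\otimes k}$. Thus $Q_{s,t}(E)\le\delta^{\rm iid}_{\mathcal A}(\varepsilon)$. By (F1) and Lemma 4.1(b),

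$$P_t(E)\le\delta^{\rm iid}_{\mathcal A}(\varepsilon)+\sqrt{k\Delta_j/2}.$$

By Markov's inequality, (F1) and Lemma 4.1(a),

$$P_t(F)\le\frac{\mathbb E\,\|\sigma_t-\sigma_s\|_1^2}{\varepsilon^2}\le\frac{2\Delta_j}{\varepsilon^2}.$$

Add these two bounds and average over $j$, using (2) and the concavity of the square root. $\square$

### 4.3 The randomized local de Finetti theorem

*Proof of Proposition 2.3.* Put $L=\lfloor N/2\rfloor$, $s=l-k$ and $t=s+k-1$. Both $\rho$ and the law of $r$ are permutation invariant. For each $s$ we may therefore relabel the systems, without changing the expectation, so that $w$ comes from $A_1\cdots A_s$, the channels inside the norm act on $A_{s+1}\cdots A_t$, and the identity acts on $A_N$. Each measured system $A_u$ receives the channel $\Lambda_{r_u}$.

Fix $r$ and apply Lemma 4.1 with $n=L+k-1$. The average over $w$ of the norm equals $\|\alpha_s-\beta_s\|_1$, where

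$$\alpha_s=\sum_xP_t(x)\,|x\rangle\langle x|\otimes\sigma_t,\qquad\beta_s=\sum_xQ_{s,t}(x)\,|x\rangle\langle x|\otimes\sigma_s.$$

These states are block diagonal, so

$$D(\alpha_s\|\beta_s)=D(P_t\|Q_{s,t})+\mathbb E\,D(\sigma_t\|\sigma_s)\le k\,(h_s-h_{s+k-1}).$$

In $\sum_{s=1}^L(h_s-h_{s+k-1})$, each decrement $h_u-h_{u+1}$ occurs at most $k-1$ times. This sum is therefore at most $(k-1)\log d$. By (F1) and concavity,

$$\mathbb E_s\|\alpha_s-\beta_s\|_1\le\sqrt{\frac{2k(k-1)\log d}{L}}\le\sqrt{\frac{4k(k-1)\log d}{N-1}}\le\sqrt{\frac{4k^2\log d}{N}}.$$

Averaging over $r$ completes the proof. $\square$

### 4.4 General algorithms in the non-i.i.d. setting

**Lemma 4.2.** *There is a measurement on $A_1\cdots A_{N-1}$, depending only on $N$ and $d$, whose outcome is a density matrix $\hat\sigma$ and which satisfies, for every permutation-invariant $\rho$,*

$$\mathbb E\,\big\|\hat\sigma-\rho^{A_N}_{\hat\sigma}\big\|_1^2\le\frac{4(d^2-1)}{N+d^2-1}.$$

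*Proof.* Put $n=N-1$. The unit vector $|\Psi\rangle=|\sqrt\rho\,\rangle$ purifies $\rho$ and lies in $\mathrm{Sym}_N\subseteq\mathrm{Sym}_n\otimes A_NR_N$.

*Step 1: a measurement on the purification.* Measure the first $n$ pairs with the operators $\kappa_n|G\rangle\langle G|^{\otimes n}dG$, which form a POVM on $\mathrm{Sym}_n$ by (F3). Put $|v_G\rangle=(\langle G|^{\otimes n}\otimes\mathbb I)|\Psi\rangle$. The outcome $G$ has density $\kappa_n\|v_G\|^2$ and leaves the last pair in the pure state $\phi_G=v_G/\|v_G\|$. By (F3) for $N$ pairs,

$$\mathbb E\,|\langle G|\phi_G\rangle|^2=\kappa_n\int\big|\langle G^{\otimes N}|\Psi\rangle\big|^2dG=\frac{\kappa_n}{\kappa_N}=\frac{N}{N+d^2-1}.$$

Keep only $\hat\sigma=GG^\dagger=\operatorname{Tr}_R|G\rangle\langle G|$. The conditional state of $A_N$ is then $\rho^{A_N}_{\hat\sigma}=\mathbb E\big[\operatorname{Tr}_R|\phi_G\rangle\langle\phi_G|\ \big|\ \hat\sigma\big]$. By Jensen's inequality, and because the partial trace contracts the trace norm,

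$$\mathbb E\,\big\|\hat\sigma-\rho^{A_N}_{\hat\sigma}\big\|_1^2\le\mathbb E\,\big\||G\rangle\langle G|-|\phi_G\rangle\langle\phi_G|\big\|_1^2=4\big(1-\mathbb E\,|\langle G|\phi_G\rangle|^2\big)=\frac{4(d^2-1)}{N+d^2-1}.$$

*Step 2: the purifying systems are not needed.* Let $\mu$ be the law of $GG^\dagger$ under $dG$. The measure $dG$ is invariant under right multiplication by unitaries. By polar decomposition, it is therefore the law of $\sqrt\sigma\,U$, where $\sigma\sim\mu$ and $U$ is an independent Haar unitary. So the POVM that produces $\hat\sigma$ in Step 1 is $T_\sigma\,d\mu(\sigma)$, where

$$T_\sigma=\kappa_n\int|\sqrt\sigma\,U\rangle\langle\sqrt\sigma\,U|^{\otimes n}\,dU\ \ge0.$$

Define a matrix $M_\sigma\in\mathrm{Sym}_n$ by $|M_\sigma\rangle=T_\sigma|\mathbb I\rangle$. For unitary $V$, the substitution $U\mapsto UV$ shows that $T_\sigma$ commutes with the unitary map $|X\rangle\mapsto|XV^{\otimes n}\rangle$. Hence $T_\sigma|V^{\otimes n}\rangle=|M_\sigma V^{\otimes n}\rangle$. By (F4) and linearity,

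$$T_\sigma|X\rangle=|M_\sigma X\rangle=(M_\sigma\otimes\mathbb I)|X\rangle\qquad\text{for all }X\in\mathrm{Sym}_n.\tag{3}$$

We check that $M_\sigma\,d\mu(\sigma)$ is a POVM on $A_1\cdots A_n$. The operator $\int T_\sigma\,d\mu$ is the projector onto $\mathrm{Sym}_n$ and so fixes $|\mathbb I\rangle$. This gives $\int M_\sigma\,d\mu=\mathbb I$. For positivity, let $\omega$ be any state on $A^{\otimes n}$, and let $\bar\omega$ be its average over permutations. Since $M_\sigma$ commutes with permutations, (3) gives

$$\operatorname{Tr}M_\sigma\omega=\operatorname{Tr}M_\sigma\bar\omega=\langle\sqrt{\bar\omega}\,|T_\sigma|\sqrt{\bar\omega}\,\rangle\ge0.$$

Finally, $|\Psi\rangle\in\mathrm{Sym}_n\otimes A_NR_N$, so (3) gives $T_\sigma|\Psi\rangle\langle\Psi|=M_\sigma|\Psi\rangle\langle\Psi|$, with identity factors omitted. Tracing out every system except $A_N$ yields

$$\operatorname{Tr}_{A_1\cdots A_nR_1\cdots R_N}\big[T_\sigma|\Psi\rangle\langle\Psi|\big]=\operatorname{Tr}_{A_1\cdots A_n}\big[M_\sigma\rho\big].$$

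Thus measuring $\rho$ with $M_\sigma\,d\mu(\sigma)$ gives the same outcome law and the same conditional states of $A_N$ as Step 1. $\square$

> **Algorithm 2** (Estimate and simulate).
> 1. Apply the measurement of Lemma 4.2 to $A_1\cdots A_{N-1}$, obtaining $\hat\sigma$.
> 2. Prepare $\hat\sigma^{\otimes k}$ on fresh systems and run $\mathcal A$ on them.
> 3. Output its prediction $p$, with calibration $c=\hat\sigma$.

*Proof of Theorem 2.1.* Given $\hat\sigma$, the input of $\mathcal A$ is exactly $\hat\sigma^{\otimes k}$ and is uncorrelated with $A_N$. Hence $\rho^{A_N}_{c,p}=\rho^{A_N}_{\hat\sigma}$, and $(p,\hat\sigma)\notin\mathrm{SUCCESS}_\varepsilon$ with probability at most $\delta^{\rm iid}_{\mathcal A}(\varepsilon)$. By (1), Markov's inequality and Lemma 4.2,

$$\delta_{\mathcal B}(N,\rho,2\varepsilon)\le\delta^{\rm iid}_{\mathcal A}(\varepsilon)+\mathbb P\big[\|\hat\sigma-\rho^{A_N}_{\hat\sigma}\|_1>\varepsilon\big]\le\delta^{\rm iid}_{\mathcal A}(\varepsilon)+\frac{4(d^2-1)}{N\varepsilon^2}.\qquad\square$$
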